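# Exact and bootstrap resampling from a contaminated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to generate error free observations from an unknown density when the data are contaminated by noise of known distribution. The density is supported on a cube of $\mathbb R^d$, where it is bounded away from zero and infinity. For every absolutely continuous error distribution, the normal included, we show that the error can be removed exactly, after a random but finite number of observations, if and only if the class of candidate densities satisfies a semicontinuity condition. The condition does not involve the error.

We then treat Hölder densities and ordinary smooth errors with independent coordinates and regular characteristic functions. For all $n$ and $m$ we find, up to constant factors, the minimax probability that an exact sample of size $m$ needs more than $n$ observations, and the minimax total variation error with which such a sample can be imitated from $n$ observations. Both are governed by one bandwidth, which depends neither on the density nor on its smoothness. When the smoothness exceeds $d/4$, we also find the critical resample size of the ordinary bootstrap. It is smaller than that of the best approximate sampler by a power of $n$.

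*Key words and phrases:* bandwidth selection, Bernoulli factory, bootstrap, deconvolution, errors-in-variables, exact simulation, Le Cam deficiency.

## 1 Introduction

This paper deals with drawing a sample from a density $f$ that is observed only through data contaminated by additive noise. Estimation of $f$ in this *deconvolution problem* is well understood. See Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Each further inferential task, however, has needed its own correction for the noise. A device that turns contaminated observations into error free ones would make every error free method available at once.

Such a device appears, in formal terms, in the bootstrap of Delaigle and Gijbels (2001). Their first step is to draw from the deconvolving kernel estimator. That estimator can be negative, so the step cannot be taken literally. This does no harm to their bandwidth selector, whose criterion has a closed form, but it raises three questions. Can one really draw from $f$? How many contaminated observations does it take? Is independent drawing from an estimator the right way to do it?

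Several authors have touched on these questions. Hall and Lahiri (2008) estimate the distribution function with a view to resampling, Freedman et al. (2004) construct substitute data with the correct first two moments, and Mallows (2007) proposes a simulation scheme for deconvolution. Wand (1998) compares contaminated and error free sample sizes through the mean integrated squared error. A comparison for all bounded losses simultaneously is provided by the deficiency of Le Cam (1964). See Nussbaum (1996) and Ray and Schmidt-Hieber (2018) for its use in error free density estimation.

The closest earlier work comes from two other directions. Lou, Bresler and Pananjady (2024) combine signed kernels with rejection sampling to transform a single observation from a location model, such as the Laplace model, into an observation from another parametric family. Axelrod et al. (2020) show, for error free data, that producing new observations can be easier than estimating their law. Exact simulation from an unknown law goes back to the Bernoulli factory of Keane and O'Brien (1994). See also Nacu and Peres (2005), Jacob and Thiery (2015) and Paes Leme and Schneider (2023). There the target depends on finitely many parameters. We know of no earlier treatment of exact sampling, or of the optimal cost of sampling, in nonparametric deconvolution.

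We answer the three questions for a known error distribution and for densities on a cube that are bounded away from zero and infinity. Theorem 1 characterizes the classes from which exact sampling is possible when the error has a density. For example, a Sobolev ball of order $s$ allows it precisely when $s>d/2$. Theorem 2 gives the optimal cost of exact and of approximate sampling for Hölder densities and regular ordinary smooth errors. Theorem 3 shows that in the same setting, for smoothness above $d/4$, conditionally independent resampling loses a power of $n$, whichever estimator is used.

Section 2 sets out the model and Section 3 describes the resampling procedure. The main results are in Section 4, and Section 5 gives an example and the limits of their scope. The Appendix contains the proofs.

## 2 Contaminated samples and deconvolving kernels

We observe independent copies $Y_1,Y_2,\ldots$ of $Y=X+Z$, where $X$ and $Z$ are independent vectors in $\mathbb R^d$. The law $P_Z$ of $Z$ is known. The density $f$ of $X$ vanishes outside $I=[0,1]^d$ and belongs to a known class $\mathcal F$, all of whose members satisfy
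$$b\le f\le L\quad\text{on } I, \tag{2.1}$$
where $0<b<1<L$. We write $f_Y=f*P_Z$, and $\varphi$ denotes a characteristic function.

**Definition 1.** An *exact sampler of size $m$* is a randomized procedure that reads $Y_1,\ldots,Y_N$, where $N$ is a stopping time, and returns $X_1^*,\ldots,X_m^*$. For every $f\in\mathcal F$, $N$ must be almost surely finite and the output must have density $f^{\otimes m}$.

We measure cost by
$$\alpha(n,m)=\inf\sup_{f\in\mathcal F}P_f(N>n),\qquad \delta(n,m)=\inf\sup_{f\in\mathcal F}\mathrm{TV}\{\mathcal L_f(X_1^*,\ldots,X_m^*),f^{\otimes m}\}.$$
The first infimum is over exact samplers of size $m$. The second is over all randomized functions of $Y_1,\ldots,Y_n$, so that $\delta(n,m)$ is the deficiency of $n$ contaminated observations relative to $m$ error free ones. The law $\mathcal L_f$ of the output is always unconditional: it includes the randomness of the data.

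Our results on cost use the following conditions.

**Condition A:**

(A1) The coordinates of $Z$ are independent.

(A2) For each $k$, either the $k$th coordinate is zero and we put $\beta_k=0$, or its characteristic function $\varphi_k$ is infinitely differentiable and, for some $\beta_k>0$, all $t$ and all $l\ge0$,
$$|\varphi_k(t)|\ge c(1+|t|)^{-\beta_k},\qquad |\varphi_k^{(l)}(t)|\le C_l(1+|t|)^{-\beta_k-l}.$$

(A3) $\beta=\beta_1+\cdots+\beta_d>0$.

**Condition B:** For some $s>0$, $\mathcal F$ consists of all densities on $I$ with $f\ge b$ and $\|f\|_{C^s}\le L$.

Here $\|f\|_{C^s}$ is the largest of the suprema on $I$ of the derivatives of order at most $r=\lceil s\rceil-1$ and of the $(s-r)$-Hölder constants of those of order $r$. Condition A covers Laplace and gamma errors, their convolutions, and the class in Section 4.2 of Delaigle and Gijbels (2001). An error free coordinate can represent the response in a regression.

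Under these conditions, $c$ and $C$ denote positive constants that may change from line to line but do not depend on $n$, $m$, $f$ or the bandwidths.

We use a spline version of the deconvolving kernel. Fix an integer $q\ge\max(s,\beta+1)$. For a dyadic bandwidth $H\in\{1,1/2,1/4,\ldots\}$, let $f_H$ be the orthogonal projection of $f$ in $L^2(I)$ on the tensor product splines of degree $q$ with knot spacing $H$. Fix $\eta\in(0,1]$ such that $d\eta\le\beta/2$ and $\eta$ is smaller than every nonzero $\beta_k$, and put $w(z)=\prod_k(1+|z_k|)^{-1-\eta}$. Then
$$w(z/h)\ge (h/H)^{d+\beta/2}\,w(z/H)\qquad\text{for } h\le H. \tag{2.2}$$
Lemma A.1 provides, for $x\in I$, known functions $G_{x,H}$ with
$$\mathrm E\,G_{x,H}(Y)=f_H(x),\qquad |G_{x,H}(y)|\le C_0H^{-\beta-d}\,w\{(y-x)/H\}. \tag{2.3}$$

## 3 The resampling procedure

Conditions A and B are in force in this section. The procedure is a form of rejection sampling in which each candidate point is judged on its own share of the data.

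### 3.1 A nonnegative local estimator

An average of the $G_{x,H}(Y_i)$ cannot serve as an acceptance probability, and truncating it creates bias. The next result replaces an estimator with variance of order $v$ by a positive one with almost the same mean. Put $\kappa=\beta/(4q)$.

**Proposition 1.** *Assume Conditions A and B. Let $x\in I$, let $H$ be dyadic and let $1\le v\le H^{-\kappa}$. From a Poisson process with intensity*
$$v^{-1}H^{-2\beta-d}\,w\{(y-x)/H\}f_Y(y) \tag{3.1}$$
*one can compute a randomized statistic $W$ such that*
$$b/4\le W\le e^{C_*v}/2,\qquad |\mathrm EW-f_H(x)|\le CH^{\max(s,\,2s-1)}.$$
*Here $C_*\ge\log(2L)$ is a constant. The construction and $C_*$ depend on $s$ only through $q$.*

### 3.2 Choice of the bandwidth

Define
$$\Psi(h)=nh^{2\beta+d}\log\Big(1+\frac1{mh^d}\Big).$$
This function is increasing, and
$$\gamma^{2\beta+d}\Psi(h)\le\Psi(\gamma h)\le\gamma^{2\beta}\Psi(h)\qquad\text{for }0<\gamma\le1. \tag{3.2}$$
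Let $h_{n,m}$ be the smaller of 1 and the root of $\Psi(h)=1$. It involves no functional of $f$, so no pilot estimate is needed.

The equation can be read as follows. If $mh^d\ge1$, a cell of side $h$ shares its data among about $mh^d$ draws. The variance per draw is then of order $m/(nh^{2\beta})$, and this has to stay bounded. If $mh^d$ is small, most cells supply no draw and we can afford to reject most candidates. Proposition 1 then tolerates a variance of order $\log\{1/(mh^d)\}$.

### 3.3 The algorithm

Let $C_1$ be a large constant and suppose that $C_1h_{n,m}\le1$. Let $h$ be the smallest dyadic bandwidth with $h\ge C_1h_{n,m}$. Divide $I$ into $D=h^{-d}$ cells with centres $x_j$, and put
$$v=1+C_*^{-1}\log(1+D/m),\qquad B=e^{C_*v},\qquad \ell=8mB/D,\qquad u_r=\max(1,r/\ell).$$
Let $H_r$ be the smallest power of two with $H_r\ge hu_r^{2/\beta}$, and let $c_w^{-1}=\sup_z\sum_{k\in\mathbb Z^d}w(z-k)$.

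1. Draw $n_0$ from the Poisson distribution with mean $n/2$. If $n_0>n$, declare failure.
2. Independently for $i\le n_0$, put $Y_i$ in batch $(j,r)$, where $j\le D$ and $r\ge1$, with probability $c_w\,w\{(Y_i-x_j)/h\}/(2\ell u_r^2)$. These probabilities sum to at most one. Discard unassigned observations.
3. Generate independent uniform candidates $\xi_1,\xi_2,\ldots$ in $I$. Suppose that $\xi_i$ is the $r$th candidate to fall in cell $j$. If $v\le H_r^{-\kappa}$, thin batch $(j,r)$ to the intensity (3.1) with $x=\xi_i$ and $H=H_r$, and compute $W_i$ by Proposition 1. Otherwise put $W_i=1$.
4. Accept $\xi_i$ with probability $W_i/B$, and return the first $m$ accepted candidates.

Section A.3 shows that the thinning is possible. It also describes a further rejection step which, together with the construction behind Theorem 1, makes the procedure exact.

## 4 Main results

### 4.1 Existence of exact samplers

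Conditions A and B are not assumed in Sections 4.1 and 4.2. We give $\mathcal F$ the topology of weak convergence.

**Condition C:** For every $f\in\mathcal F$ and $\varepsilon>0$, there are a neighbourhood $U$ of $f$ in $\mathcal F$ and an integrable function $p$ such that $\int p\ge1-\varepsilon$ and, for each $g\in U$, $p\le g$ almost everywhere.

This is a form of lower semicontinuity. Densities close to $f$ must share a common part that carries nearly all the mass.

**Theorem 1.** *Let $\mathcal F$ be any class of densities satisfying (2.1).*

*(i) If Condition C holds, exact samplers of all sizes exist, whatever the known distribution of $Z$.*

*(ii) If $Z$ has a density and an exact sampler of size one exists, Condition C holds.*

The distinction between ordinary smooth and supersmooth errors therefore plays no role in whether the error can be removed. Zeros of $\varphi_Z$ play no role either. Under Condition C, every error free test or confidence set keeps its exact finite sample level when it is applied to the output.

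### 4.2 Checking Condition C

**Corollary 1.** *Suppose that $Z$ has a density, and intersect each class below with the densities satisfying (2.1).*

*(i) Exact samplers exist for every equicontinuous class, and for the nonincreasing densities on $[0,1]$.*

*(ii) They do not exist for the class of all infinitely differentiable densities on $I$, nor for the densities on $[0,1]$ with total variation at most a given positive number.*

*(iii) For a centred ball of the Sobolev space $H^s(I)$ with the uniform density in its interior, they exist if and only if $s>d/2$.*

### 4.3 The cost of error free observations

**Theorem 2.** *Under Conditions A and B, for all $n,m\ge1$ and with $h=h_{n,m}$,*
$$\alpha(n,m)\asymp\min\big\{1,\ mh^s,\ \sqrt m\,h^{s-d/2}\big\},\qquad \delta(n,m)\asymp\min\big\{1,\ \sqrt m\,h^s\big\}.$$
*The implied constants depend only on $s,b,L,d$ and $P_Z$.*

For a single draw, both quantities are of order $(n\log n)^{-s/(2\beta+d)}$. This is much smaller than the familiar estimation rate $n^{-s/(2s+2\beta+d)}$, and the logarithm is a gain. For growing samples, define
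$$m_n(p)=\begin{cases}n^{p/(p+2\beta)}&\text{if }p\ge d,\\ (n\log n)^{p/(2\beta+d)}&\text{if }p<d.\end{cases}$$

**Corollary 2.** *Assume Conditions A and B, and let $m$ depend on $n\to\infty$. Then $\alpha(n,m)\to0$ if and only if $m=o[m_n\{\max(s,2s-d)\}]$, and $\delta(n,m)\to0$ if and only if $m=o\{m_n(2s)\}$.*

For $s\ge d/2$, then, $n$ contaminated observations are worth $n^{s/(s+\beta)}$ error free ones in the sense of Le Cam. For given $\beta$ this exponent does not involve the dimension. For $s\ge d$, insisting on exactness costs the same as losing $d/2$ derivatives.

### 4.4 The ordinary bootstrap

By an *ordinary bootstrap* we mean a procedure that computes a probability measure $\widehat P$ from $Y_1,\ldots,Y_n$, possibly with randomization, and then draws $m$ times independently from $\widehat P$.

**Theorem 3.** *Assume Conditions A and B with $s>d/4$. Let $n\to\infty$ and put $m_n^*=n^{4s/(4s+4\beta+d)}$.*

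*(i) If $m/m_n^*\to0$, there is an ordinary bootstrap whose total variation error tends to zero uniformly over $\mathcal F$.*

*(ii) If $m/m_n^*\to\infty$, the maximal total variation error over $\mathcal F$ of every ordinary bootstrap tends to one.*

For $s>d/4$ the ratio $m_n(2s)/m_n^*$ grows at least as a power of $n$. No choice of estimator, kernel or pilot bandwidth closes this gap.

## 5 An example and the scope of the results

Take $d=1$, a Laplace error and $s=2$. The critical sizes are as follows.

| Requirement on the sample | Critical order of $m$ |
|---|---|
| Exact, and complete after $n$ observations with probability tending to one | $n^{3/7}$ |
| Vanishing total variation error, ordinary bootstrap | $n^{8/17}$ |
| Vanishing total variation error, any procedure | $n^{1/2}$ |

The guarantees concern one sample of size $m$. Samples obtained by running a procedure repeatedly on the same data are not independent. A method designed for a particular task may also use the contaminated data more efficiently than a method applied to the output.

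The exact sampler in Theorem 2 is tuned to the deadline $n$. When it misses the deadline it relies on the construction of Theorem 1, whose running time we do not bound. We have not determined the cost for supersmooth errors, and we do not treat unknown error distributions or densities that approach zero.

## A Appendix

### A.1 Preliminary lemmas and proof of Proposition 1

Conditions A and B hold in this subsection.

**Lemma A.1.** *There are functions $G_{x,H}$ satisfying (2.3). Moreover, $\|\phi_H-\phi\|_\infty\le CH^s\|\phi\|_{C^s}$ for every $\phi\in C^s(I)$.*

*Proof.* Let first $d=1$, and let $K$ be the cardinal B-spline of degree $q$. On each knot interval, the nonzero functions $K(\cdot/H-l)$ form a basis of the polynomials of degree at most $q$. Their Gram matrix on $I$, divided by $H$, is therefore banded with eigenvalues in $[c,C]$. A Neumann series shows that the entries of its inverse decay exponentially away from the diagonal, as in Demko (1977). Hence
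$$\phi_H(x)=\sum_lc_l(x)\int_IK(u/H-l)\phi(u)\,du,\qquad |c_l(x)|\le CH^{-1}e^{-c|l-x/H|}.$$
For general $d$ take tensor products. The projection reproduces the Taylor polynomial of $\phi$ at $x$, which gives the approximation bound.

For (2.3) it suffices to treat one coordinate, and an error free coordinate is immediate. Put
$$K^Z(z;H)=\frac1{2\pi}\int e^{itz}\,\frac{\varphi_K(-t)}{\varphi_Z(t/H)}\,dt,\qquad G_{x,H}(y)=\sum_lc_l(x)K^Z(y/H-l;H).$$
We have $\mathrm EK^Z(z+Z/H;H)=K(z)$. Since $f$ vanishes outside $I$, it follows that $\mathrm EG_{x,H}(Y)=f_H(x)$.

For $l\le2$, the $l$th derivative of $1/\varphi_Z(t/H)$ is at most $CH^{-\beta}(H+|t|)^{\beta-l}$ in modulus, and that of $\varphi_K$ is at most $C(1+|t|)^{-q-1}$. Split the integrand smoothly into pieces on which $H+|t|\asymp r$, for $r=H,2H,\ldots,1$, and a remainder supported in $|t|\ge1/2$. Integrating by parts twice bounds the contribution of piece $r$ by
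$$CH^{-\beta}r^{\beta+1}(1+r|z|)^{-2}\le CH^{-\beta}r^{\beta-\eta}(1+|z|)^{-1-\eta},$$
and that of the remainder by $CH^{-\beta}(1+|z|)^{-2}$. As $\eta<\beta$, we get $|K^Z(z;H)|\le CH^{-\beta}w(z)$. Summing against the $c_l(x)$ gives (2.3). □

**Lemma A.2.** *Let $s>d/2$, let $h$ be dyadic and let $D=h^{-d}$. If $\xi_1,\ldots,\xi_k$ are i.i.d. with a density $p$ on $I$ such that $\|p\|_{C^s}\le C$, then*
$$\mathrm E\sup_{f\in\mathcal F,\ \|\phi\|_{C^s}\le C}\Big|\sum_{i\le k}(f_h-f)(\xi_i)\phi(\xi_i)\Big|\le C'\big(kh^{2s}+h^s\sqrt{kD}\big).$$

*Proof.* By orthogonality, each term has mean $\int(f_h-f)\{\phi p-(\phi p)_h\}=O(h^{2s})$.

On a cell, $f_h$ differs from a Taylor polynomial of $f$ by a polynomial of bounded degree and of size $O(h^s)$. After the cell is rescaled to $I$, the functions $h^{-s}(f_h-f)\phi$ therefore lie in a fixed ball of $C^s(I)$. This ball has $\varepsilon$-entropy $O(\varepsilon^{-d/s})$ in the supremum norm, and the square root of this is integrable at zero.

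Symmetrization and Dudley's bound now show that a cell containing $k_j$ points contributes at most $Ch^s\sqrt{k_j}$ to the expected supremum of the centred sum. See van der Vaart and Wellner (1996), Theorem 2.7.1, Lemma 2.3.1 and Corollary 2.2.8. Finally, $\sum_j\sqrt{k_j}\le\sqrt{kD}$. □

*Proof of Proposition 1.* If $H$ exceeds a small constant, take $W=1$. Otherwise let $g$ be the smallest dyadic bandwidth with $g\ge H^{1-1/(2q)}$. Write $R=H^{-\beta}$ and $w_H(y)=w\{(y-x)/H\}$. The process has total intensity at most $CR^2/v$. We estimate $f_g(x)$ and $\Delta=f_H(x)-f_g(x)=O(g^s)$ separately.

*The coarse part.* By (2.2) and (2.3), $|G_{x,g}|\le C_0H^{-\beta-d+\kappa}w_H$. Let $V$ be the sum of $vH^{2\beta+d}G_{x,g}(y)/w_H(y)$ over the points of the process. Then $\mathrm EV=f_g(x)$, each term is at most $C_0vH^{\beta+\kappa}\le C_0H^\kappa$ in modulus, and $\mathrm{Var}\,V\le CvH^{2\kappa}\le CH^\kappa$. Let $\widetilde V$ be $V$ truncated to $[b/2,L+b/2]$. For small $H$ we have $|f_g(x)-f(x)|\le b/4$, and Bernstein's inequality gives
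$$|\mathrm E\widetilde V-f_g(x)|\le C\exp(-cH^{-\kappa}).$$

*The fine part.* Attach to each point $y$ a random sign with mean $(G_{x,H}-G_{x,g})(y)/\{2C_0H^{-\beta-d}w_H(y)\}$. Add an independent Poisson number of fair signs, with mean $R^2/v$. Let $T$ be the total number of signs and $S$ their sum. Then $T$ is Poisson with a mean $\Lambda\in[R^2/v,C_2R^2/v]$. Given $T$, the signs are i.i.d. with mean $a=\Delta R/(2C_0v\Lambda)$.

Let $t=C_3R$, where $C_3\ge16C_0C_2/b$ and $C_3^2\ge2C_2$, and let $E=\{t\le S\le2t\}$. For $T$ fair signs, let $p_T$ be the probability of $E$ and $\mu_T\in[t,2t]$ the mean of $S$ given $E$. Both are known. Define
$$U=\frac{2C_0vT}{R\mu_T}\Big(\frac{1_E}{p_T}-1\Big)\qquad\text{if }\ \frac{R^2}{2v}\le T\le\frac{2C_2R^2}v,$$
and $U=0$ otherwise. The first factor is at most $b/4$.

For $T$ in this range and $H$ small, $\sqrt T\le t\le T/4$. By Stirling's formula, each value of the right parity in $[t,2t]$ has probability at least $cT^{-1/2}\exp(-Ct^2/T)$ under fair signs. Hence $p_T\ge e^{-Cv}$, and $W=\widetilde V+U$ satisfies the stated bounds.

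Given $T$, the likelihood ratio of the signs relative to fair ones is $(1-a^2)^{T/2}\exp(S\,\mathrm{artanh}\,a)$. Since $|a|t\le C|\Delta|$ and $T\le t^2$, it equals $1+aS+O(\Delta^2)$ on $E$. Thus, for $T$ in the range,
$$\mathrm E(U\mid T)=2C_0vTa/R+O(\Delta^2)=\Delta T/\Lambda+O(\Delta^2).$$
The range contains $[\Lambda/2,2\Lambda]$, and $\Lambda\ge H^{-\beta}$. Therefore $\mathrm EW=f_H(x)+O(g^{2s})$, and $g^{2s}\le CH^{2s-s/q}\le CH^{\max(s,2s-1)}$. If $H$ is bounded away from zero, then $v$ and $W$ are bounded and the error bound is trivial. □

### A.2 Proofs of Theorem 1 and Corollary 1

We prove a slightly more general statement, which is also needed for Theorem 2. Its last step, a geometric mixture of successive residuals, is the idea of Keane and O'Brien (1994).

**Lemma A.3.** *Let $P_Z$ be arbitrary. Let $F_f$, $f\in\mathcal F$, be probability densities on $I^m$ with a common lower bound $b_0>0$. Suppose that Condition C holds with $p\le F_g$ in place of $p\le g$. Then there is a procedure that, for every $f\in\mathcal F$, stops almost surely and returns a point with density $F_f$.*

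*Proof.* Let $\|\cdot\|$ be the $L^2$ norm for the standard normal measure on $\mathbb R^d$, and put $\rho(f,g)=\|(\varphi_f-\varphi_g)\varphi_Z\|$. The map $P\mapsto\varphi_P\varphi_Z$ is continuous on the weakly compact set of probability measures on $I$. It is injective, because $\varphi_Z\ne0$ near the origin and $\varphi_P$ is analytic. Hence $\rho$ metrizes weak convergence. The empirical characteristic function $\widehat\varphi$ of $n$ observations satisfies $\mathrm E\|\widehat\varphi-\varphi_f\varphi_Z\|^2\le1/n$.

Take the positive part of the minorant in Condition C, truncate it and normalize it. This gives, for each $f$, a radius $r$ and a bounded probability density $p$ such that $p\le\frac54F_g$ whenever $\rho(f,g)<r$. Countably many of the corresponding balls of radius $r/4$ cover $\mathcal F$. List the triples as $(f_k,r_k,p_k)$, $k\ge1$, in such a way that each recurs along an infinite arithmetic progression. Put
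$$\eta_k=\min\big\{1/2,\ b_02^{-k-2}/\|p_k\|_\infty\big\}.$$

In round $k$, compute $\widehat\varphi$ from $\lceil16/(\eta_kr_k^2)\rceil$ fresh observations. Stop with a probability that is a continuous function of $\|\widehat\varphi-\varphi_{f_k}\varphi_Z\|$, equal to one up to $r_k/2$ and to zero from $3r_k/4$ on. Let $J$ be the round in which we stop, and return a draw from $p_J$.

By Chebyshev's inequality, round $k$ stops with probability at most $\eta_k$ if $\rho(f,f_k)\ge r_k$, and with probability at least $1/2$ if $\rho(f,f_k)<r_k/4$. Thus $J$ has geometric tails, locally uniformly in $f$. The output density satisfies
$$Q_f=\sum_kP_f(J=k)\,p_k\le\tfrac54F_f+b_0/4\le\tfrac32F_f.$$
Each $P_f(J=k)$ is the expectation of a bounded continuous function of finitely many observations, so it is continuous in $f$. By dominated convergence, the integral of $\sum_k\sup_{g\in U}P_g(J=k)\,p_k$ tends to one as the neighbourhood $U$ shrinks to $f$. This function majorizes $Q_g$ for every $g\in U$.

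It follows that the densities $F_f'=2F_f-Q_f\ge b_0/2$ again satisfy the assumptions of the lemma. Since $F_f=(Q_f+F_f')/2$, iteration yields procedures with output densities $Q_f^{(j)}$ such that $F_f=\sum_{j\ge1}2^{-j}Q_f^{(j)}$. Indeed, the remainder after $j$ terms is nonnegative with mass $2^{-j}$. Choose $j$ with probability $2^{-j}$ and run the $j$th procedure. □

*Proof of Theorem 1.* For (i), apply Lemma A.3 with $F_f=f$, and repeat on fresh observations.

For (ii), fix $f$ and $\varepsilon>0$. Choose $n$ and then $t>0$ so that the event
$$E=\{N\le n,\ f_Y(Y_i)\ge t\text{ for all } i\le n\}$$
has $P_f$-probability at least $1-\varepsilon$. If $g\to f$ weakly in $\mathcal F$, then $g_Y\to f_Y$ uniformly. To see this, approximate the density of $Z$ in $L^1$ by a compactly supported Lipschitz function, and use $|g-f|\le L$.

For $g$ near $f$, we therefore have $\prod_{i\le n}g_Y(Y_i)\ge(1-\varepsilon)\prod_{i\le n}f_Y(Y_i)$ on $E$. For every Borel set $A$,
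$$\int_Ag\ge P_g(X^*\in A,\ E)\ge(1-\varepsilon)P_f(X^*\in A,\ E).$$
The right side is an absolutely continuous measure of mass at least $(1-\varepsilon)^2$, and it does not depend on $g$. Its density is the required minorant. □

*Proof of Corollary 1.* In an equicontinuous class weak convergence implies uniform convergence, and we take $p=f-\varepsilon$. A nonincreasing $g$ satisfies $g(x)\ge\varepsilon^{-1}\int_x^{x+\varepsilon}g$, and these averages converge uniformly under weak convergence. We take $p(x)=\varepsilon^{-1}\int_x^{x+\varepsilon}f-\varepsilon$, whose integral is at least $1-(L+1)\varepsilon$. Sobolev balls with $s>d/2$ are equicontinuous.

For the negative statements, let $0\le\chi\le1$ be smooth, compactly supported and equal to one near the origin. Put $\chi_{z,r}=\chi\{(\cdot-z)/r\}$ and $g_{z,r}=1-c(\chi_{z,r}-\int_I\chi_{z,r})$. For $r\le1$, the variation of $\chi_{z,r}$ is bounded when $d=1$, and its $H^s$ norm is bounded when $s\le d/2$. For a small fixed $c$, all the $g_{z,r}$ thus belong to the class in question.

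As $r\to0$ they converge weakly to the uniform density, uniformly in $z$. For each $r$, finitely many of the sets $\{\chi_{z,r}=1\}$ cover $I$. A common minorant is therefore at most $1-c+O(r^d)$ almost everywhere, and Condition C fails. □

### A.3 Proof of the upper bounds in Theorem 2

If $C_1h_{n,m}>1$ the bounds are trivial. Otherwise we use the notation of Section 3.3, where $h\asymp h_{n,m}$.

Step 1 fails with probability at most $e^{-cn}$. This is $O(h^s)$, because $\Psi(h)\le nh^{2\beta}$ implies $h_{n,m}\ge n^{-1/(2\beta)}$. We may therefore analyse the procedure with an unrestricted $n_0$. The batches are then independent Poisson processes.

*The thinning is possible.* We have $\ell=8e^{C_*}(1+m/D)$, and so $v/\ell\ge c\log(1+D/m)$. By (2.2), for $x$ in cell $j$, the intensity of batch $(j,r)$ divided by (3.1) is a known function that is at least
$$c\,n(v/\ell)\,h^{2\beta+d}u_r^{-2}(H_r/h)^{3\beta/2}\ge c\,\Psi(h).$$
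By (3.2), this exceeds one when $C_1$ is large.

*Comparison with ideal rejection sampling.* Let $r_i$ be the rank of $\xi_i$ in its cell, $A_i$ its acceptance indicator and $\tau$ the index of the $m$th acceptance. No batch is used twice. Given the candidates, the $A_i$ are therefore independent, with success probabilities that we write as $\{f(\xi_i)+z_i(f)\}/B$. With $p_0=4s/\beta$,
$$|z_i(f)|\le Ch^su_{r_i}^{p_0},\qquad\text{and}\qquad z_i(f)=(f_h-f)(\xi_i)+O(h^{2s-d})\ \text{ if } r_i\le\ell. \tag{A.1}$$
When $v\le H_r^{-\kappa}$, this follows from Proposition 1 and Lemma A.1. Otherwise $H_r>v^{-1/\kappa}\ge c\sqrt h$. Then $h^su_r^{p_0}\ge c$, and $h\ge c$ if $r\le\ell$, so (A.1) is trivial.

Let $P_f^0$ be the law of the path $(\xi_i,A_i)_{i\le\tau}$ when all $z_i$ are replaced by zero, and let $\mathrm E^0$ denote expectation under it. The output then has density exactly $f^{\otimes m}$, and $\mathrm E^0\tau=mB$. We claim that, for each fixed $p$,
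$$\frac1B\,\mathrm E^0\sum_{i\le\tau}u_{r_i}^p1\{r_i>\ell\}\le C\min(m,D). \tag{A.2}$$
Indeed, $r_i-1$ is binomial with parameters $i-1$ and $1/D$, so that $(\mathrm E\,u_{r_i}^{2p})^{1/2}\le C\{1+i/(mB)\}^p$. If $i-1\le2mB$, its mean is at most $\ell/4$ and $P(r_i>\ell)\le e^{-c\ell}$. If $i-1>2mB$, then $P^0_f(\tau\ge i)\le e^{-(i-1)/(8B)}$. By the Cauchy–Schwarz inequality, the two ranges contribute at most $Cme^{-c\ell}\le Cm/\ell$ and $C$ respectively. This proves (A.2).

The acceptance probabilities lie in $[b/(4B),1/2]$. By the chain rule, (A.1) and (A.2), the Kullback–Leibler divergence of $P_f^0$ with respect to the actual path law is at most
$$\frac CB\,\mathrm E^0\sum_{i\le\tau}z_i(f)^2\le Cmh^{2s}.$$
By Pinsker's inequality, the two path laws are within $C\sqrt m\,h^s$ in total variation. This proves the upper bound for $\delta$.

*A further rejection step.* For $g\in\mathcal F$, the logarithm of the density of the actual path law under $g$ with respect to $P_g^0$ is at most
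$$\Gamma_g=\sum_{i\le\tau}\Big\{\frac{A_iz_i(g)}{g(\xi_i)}-\frac{(1-A_i)z_i(g)}{B-g(\xi_i)}\Big\}.$$
Let $\Gamma=\max(0,\sup_g\Gamma_g)$. This is a known function of the path. It is measurable because $\Gamma_g$ is continuous in $g$ for the supremum norm.

Keep the output with probability $e^{-\Gamma}$, and declare failure otherwise. For every $f$, the kept output has a subprobability density $\pi_f\le f^{\otimes m}$. Failure in Step 1 only decreases $\pi_f$. The total probability of failure is at most $C\sqrt m\,h^s+\mathrm E^0\Gamma$.

By (A.1), $\Gamma\le Ch^s\sum_{i\le\tau}(A_i+1/B)u_{r_i}^{p_0}$. Under $P^0_f$, the mean of $A_i$ given $\xi_i$ and the past is at most $L/B$. Hence (A.2) gives $\mathrm E^0\Gamma\le Cmh^s$, which is the required order when $m\le D$.

Let now $m>D$, so that $B\le C$. We may assume that $h^s\sqrt{mD}\le1$, which forces $s>d$. By (A.1) and (A.2), replacing every $z_i(g)$ by $(g_h-g)(\xi_i)$ changes $\mathrm E^0\Gamma$ by at most
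$$C(mh^{2s-d}+h^sD)\le Ch^s\sqrt{mD}.$$
Under $P_f^0$, given the indicators, the accepted candidates are i.i.d. with density $f$ and the rejected ones are i.i.d. with density $(B-f)/(B-1)$. Apply Lemma A.2 to the two groups, with $\phi=1/g$ and $\phi=1/(B-g)$. Since $\mathrm E^0\tau\le Cm$, we obtain $\mathrm E^0\Gamma\le Ch^s\sqrt{mD}$.

*Completion to an exact sampler.* Add an independent failure of arbitrarily small probability $\varepsilon>0$, so that $\pi_f\le(1-\varepsilon)f^{\otimes m}$. The residual densities
$$F_f=\frac{f^{\otimes m}-\pi_f}{1-\int\pi_f}$$
are then at least $\varepsilon b^m$.

If $g\to f$ weakly in $\mathcal F$, then $g/f\to1$ uniformly on $I$. Moreover, $(1-t)f\le g\le(1+t)f$ implies the same inequalities for $g_Y$ and $f_Y$, and hence $(1-t)^n\pi_f\le\pi_g\le(1+t)^n\pi_f$. Thus $F_g\to F_f$ in $L^\infty$, and Lemma A.3 applies. On failure, we use that lemma to draw from $F_f$ with fresh observations. The resulting sampler is exact, and $N>n$ occurs only on failure. □

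### A.4 Proof of the lower bounds in Theorem 2

In this subsection $h$ is the reciprocal of an even integer, and $[1/4,3/4]^d$ is divided into $D=(2h)^{-d}$ cells with centres $x_j$. Fix an integer $\nu\ge2s+2\beta+d+1$. Let $\psi$ be a derivative of order at least $\nu+\beta$ of a nonzero smooth function supported in $(-1/2,1/2)$, scaled so that $\|\psi\|_\infty=1$. Put
$$\psi_j(x)=\prod_k\psi\Big(\frac{x_k-x_{jk}}h\Big),\qquad f_\theta=1+\varepsilon\sum_j\theta_j\psi_j\ \text{ on } I,\qquad\varepsilon=c_0h^s.$$
For a small constant $c_0\le1/8$, we have $f_\theta\in\mathcal F$ for all $\theta\in[-1,1]^D$.

For given $\theta$, let $\rho_j=\varepsilon(\psi_j*P_Z)/(f_\theta*P_Z)$, with $0/0=0$, and let $\bar\rho=\sum_j|\rho_j|\le2\varepsilon$. Define
$$R_j=2\Big|\sum_{i\le n}\rho_j(Y_i)\Big|+4\sum_{i\le n}|\rho_j(Y_i)|\,\bar\rho(Y_i).$$
Recall that $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$. If $\theta'$ differs from $\theta$ only on a set $J$ of coordinates, the likelihood ratio of $Y_1,\ldots,Y_n$ therefore satisfies
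$$|\log(dP_{\theta'}/dP_\theta)|\le\sum_{j\in J}R_j. \tag{A.3}$$

**Lemma A.4.** *Suppose that $\sigma^2=n\varepsilon^2h^{2\beta+d}\le1$. For $1\le k\le D$, put $l=\log(eD/k)$ and $\zeta_k=\sqrt k\,(\sigma\sqrt l+\varepsilon h^\beta l)$. Then, for every $\theta$,*
$$\mathrm E_\theta\max_{|J|\le k}\Big(\sum_{j\in J}R_j^2\Big)^{1/2}\le C\zeta_k.$$

*Proof.* Consider one contaminated coordinate, of order $\beta_1$ say. The $i$th derivative of $\varphi_1(t/h)$ is at most $Ch^{\beta_1}|t|^{-\beta_1-i}$ in modulus. The Fourier transform $\varphi_\psi$ is a Schwartz function with a zero of order at least $\nu+\beta$ at the origin. Fourier inversion and $\nu$ integrations by parts in each coordinate give
$$|\psi_j*P_Z(y)|\le Ch^\beta\prod_i(1+|y_i-x_{ji}|/h)^{-\nu}. \tag{A.4}$$

Each coordinate of $Z$ puts positive mass on $[-1/8,1/8]$. Otherwise, by the one-dimensional form of (A.4), the convolution of its law with $\psi(\cdot/h)$ would have $L^1$ norm $O(h^{\beta_1+\nu})$ as $h\to0$. But where $\varphi_\psi(t_0)\ne0$, the Fourier transform of this convolution at $t_0/h$ has modulus at least $ch^{\beta_1+1}$, a contradiction. Consequently $f_\theta*P_Z\ge c$ on $I_0=[1/8,7/8]^d$.

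Since $\sigma\le1$, we have $n\le Ch^{-2s-2\beta-d}$. By (A.4),
$$n\sum_j\mathrm E_\theta\big[|\rho_j(Y)|1\{Y\notin I_0\}\big]\le Cn\varepsilon h^{\beta+\nu-1}\le C\varepsilon h^\beta.$$
This bounds the total contribution of the observations outside $I_0$. As $\mathrm E_\theta\rho_j(Y)=0$, it also bounds the sum over $j$ of the absolute means of the first sums in $R_j$, restricted to $I_0$.

On $I_0$ we have $\bar\rho\le C\varepsilon h^\beta$. Restricted to $I_0$, both sums in $R_j$ thus have terms bounded by $C\varepsilon h^\beta$ and variance at most $C\sigma^2$. The second has mean at most $C\sigma^2\le C\sigma$. By Bernstein's inequality, the centred sums are at most $C(\sigma\sqrt{E_j}+\varepsilon h^\beta E_j)$ in modulus, where $P(E_j>t)\le4e^{-t}$. For $p=1,2$,
$$\mathrm E\max_{|J|\le k}\sum_{j\in J}E_j^p\le kl^p+\sum_j\mathrm E\big[E_j^p1\{E_j>l\}\big]\le Ckl^p.$$
The lemma follows from the triangle and Jensen inequalities. □

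**Lemma A.5.** *Suppose that $\sigma\le1$. Let $\theta$ be uniform on $\{-1,1\}^D$, let the data be generated under $f_\theta$, and let $\theta'$ be a copy of $\theta$ independent of everything else. Let $u$ be a randomized function of the data with $\|u\|_2\le1$ and at most $k$ nonzero coordinates. Then, for every 1-Lipschitz function $\phi$,*
$$|\mathrm E\phi(\langle\theta,u\rangle)-\mathrm E\phi(\langle\theta',u\rangle)|\le C\zeta_k.$$

*Proof.* Replace $\theta$ by $\theta'$ one coordinate at a time, as in Lindeberg's method. The $j$th difference equals $\theta_j-\theta_j'$ times a factor that is bounded by $|u_j|$ and is a function of $u$ and the other coordinates. Given the data, $u$ and those coordinates, $\theta_j'$ has mean zero. The conditional mean of $\theta_j$ is the hyperbolic tangent of half a log likelihood ratio, and by (A.3) it is at most $R_j$ in modulus. The total difference is thus at most $\mathrm E\sum_jR_j|u_j|$, and Lemma A.4 applies. □

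We now choose $h$ between $\gamma h_*/2$ and $\gamma h_*$, where $h_*=\min(h_{n,m},m^{-1/(2s)})$ and $\gamma$ is a small constant. Let $k=\min(m,D)$. Since $k\log(eD/k)\le Cm\log(1+D/m)$, we obtain from (3.2) that
$$\varepsilon\sqrt m\le\gamma^s,\qquad\sigma\le1,\qquad \zeta_k\le C\varepsilon\sqrt m\,\{\Psi(h)^{1/2}+h^\beta\log(e/h)\}\le\omega(\gamma)\,\varepsilon\sqrt m, \tag{A.5}$$
where $\omega(\gamma)\to0$ as $\gamma\to0$.

For a sample $x=(x^1,\ldots,x^m)$, let $a(x)$ be the vector with entries $a_j=\sum_i\psi_j(x^i)$. It has at most $k$ nonzero entries. Under the uniform density, with $\lambda=m/D$, we have $\mathrm Ea_j^2\asymp\lambda$ and $\mathrm Ea_j^4\le C(\lambda+\lambda^2)$. Hölder's inequality gives $\mathrm E|a_j|\ge c\min(\lambda,\sqrt\lambda)$. Hence
$$\int_{I^m}\|a\|_1\ge c_1\sqrt{mk},\qquad\int_{I^m}\|a\|_2\ge c_1\sqrt m,\qquad\int_{I^m}\|a\|_1^2\le mk. \tag{A.6}$$

*Exact samplers.* Consider any exact sampler. Let $\pi_\theta$ be the density of its output on the event $\{N\le n\}$, and let $\alpha=P_0(N>n)$. Then $\pi_\theta\le f_\theta^{\otimes m}$, and in particular $\pi_0\le1$ and $\int(1-\pi_0)=\alpha$. For almost every $x$, simultaneously for all $\theta\in\{-1,0,1\}^D$,
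$$\pi_0(x)\,\mathrm E_0\Big(\frac{dP_\theta}{dP_0}\ \Big|\ X^*=x,\ N\le n\Big)=\pi_\theta(x)\le\exp\{\varepsilon\langle\theta,a(x)\rangle\}.$$
Take $\theta_j=-\mathrm{sign}\,a_j(x)$. Where $\pi_0(x)>0$, Jensen's inequality and (A.3) give
$$\log\frac1{\pi_0(x)}\ge\varepsilon\|a(x)\|_1-\mathrm E_0\Big(\max_{|J|\le k}\sum_{j\in J}R_j\ \Big|\ X^*=x,\ N\le n\Big).$$
Multiply by $\pi_0(x)$ and integrate. We have $\pi_0\log(1/\pi_0)\le1-\pi_0$, and $\int(1-\pi_0)\|a\|_1\le\sqrt{\alpha mk}$ by (A.6). Lemma A.4 and (A.5) then yield
$$\alpha\ge\{c_1-\sqrt\alpha-C\omega(\gamma)\}\,\varepsilon\sqrt{mk}.$$
For small $\gamma$ this implies $\alpha\ge c\min(1,\varepsilon\sqrt{mk})$. If $h_*=h_{n,m}$, this is the required bound. Otherwise $\varepsilon\sqrt m\ge c$, and so $\alpha\ge c$.

*Approximate samplers.* Let $\theta$ be uniform on $\{-1,1\}^D$. Let $u=a/\|a\|_2$, with $u=0$ if $a=0$, and let $\phi$ be truncation to $[-1,1]$. Since $\phi$ is odd, Lemma A.5 shows that the output of any procedure satisfies
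$$|\mathrm E\phi(\langle\theta,u(X^*)\rangle)|\le C\omega(\gamma)\,\varepsilon\sqrt m.$$

For an error free sample, write $f_\theta^{\otimes m}=1+\varepsilon\langle\theta,a\rangle+r_\theta$. By orthogonality,
$$\int r_\theta^2\le(1+\varepsilon^2)^m-1-m\varepsilon^2\le(m\varepsilon^2)^2.$$
For a fixed unit vector $u$, the Paley–Zygmund inequality gives $\mathrm E\{\langle\theta,u\rangle\phi(\langle\theta,u\rangle)\}\ge3/64$. By (A.5) and (A.6), therefore,
$$\mathrm E\phi(\langle\theta,u(X)\rangle)\ge\frac{3\varepsilon}{64}\int_{I^m}\|a\|_2-m\varepsilon^2\ge(3c_1/64-\gamma^s)\,\varepsilon\sqrt m.$$
The two expectations differ by at most twice the maximal total variation error. For small $\gamma$ we conclude that $\delta(n,m)\ge c\varepsilon\sqrt m\ge c\min(1,\sqrt m\,h_{n,m}^s)$. □

*Proof of Corollary 2.* Put $h=h_{n,m}$. If $s\le d$, the order of $\alpha$ in Theorem 2 equals $\min(1,mh^s)$. If $s>d$, it lies between $\min(1,mh^{2s-d})$ and the square root of that quantity. In every case, for $\alpha$ and for $\delta$, we must therefore decide when $mh^p\to0$ for the stated $p$.

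By (3.2), this happens if and only if $\Psi(m^{-1/p})\to\infty$. Now $\Psi(m^{-1/p})$ is of order $nm^{-1-2\beta/p}$ if $p\ge d$, and of order $nm^{-(2\beta+d)/p}\log(1+m)$ if $p<d$. □

### A.5 Proof of Theorem 3

*Proof of statement (i).* Take a dyadic $h\asymp n^{-2/(4s+4\beta+d)}$, so that $h^{-2s}\asymp nh^{2\beta+d/2}\asymp m_n^*$. Since $s>d/4$, the quantity $v_n=1/(nh^{2\beta+d})$ decreases as a power of $n$. Put
$$\widehat f(x)=n^{-1}\sum_iG_{x,h}(Y_i),\qquad \widetilde f=\widehat f+1-\int_I\widehat f.$$
Resample from $\widetilde f$ if it is nonnegative on $I$, and from the uniform density otherwise.

For large $n$, $f_h$ is a density with $f_h\ge b/2$, and $\mathrm{TV}(f_h^{\otimes m},f^{\otimes m})\le C\sqrt m\,h^s\to0$. Write $\widetilde f=f_h+\xi$, so that $\int\xi=0$. By (2.3), $\widehat f(x)$ is a sum of terms bounded by $Cv_n$, with variance at most $Cv_n$. The supremum of a spline is controlled by its values at a bounded number of points per cell. By the inequalities of Bernstein and Markov, the event
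$$\Omega=\{\|\xi\|_\infty\le b/4,\ \|\xi\|_2^2\le Av_n\},\qquad A=m_n^*/m,$$
has probability tending to one, uniformly in $f$.

We use the second moment method familiar from nonparametric testing (Ingster and Suslina, 2003). Let primes denote an independent copy. The density of the measure $\mathrm E(\widetilde f^{\otimes m}1_\Omega)$ relative to $f_h^{\otimes m}$ has mean $P(\Omega)$ and second moment
$$\mathrm E\Big\{\Big(1+\int\frac{\xi\xi'}{f_h}\Big)^m1_\Omega1_{\Omega'}\Big\}\le\mathrm E\Big\{1_{\Omega'}\exp\Big(m\int\frac{\xi\xi'}{f_h}\Big)\Big\}.$$
Given $\xi'$, the integral is the centred average of the $T(Y_i)$, where
$$T(y)=\int_IG_{x,h}(y)\Big\{\frac{\xi'(x)}{f_h(x)}-\int_I\frac{\xi'}{f_h}\Big\}dx.$$
On $\Omega'$, (2.3) and Young's inequality give $\|T\|_\infty\le Ch^{-\beta}$ and $\mathrm ET(Y)^2\le Ch^{-2\beta}Av_n$. Since $mh^{-\beta}/n\to0$, the second moment is at most
$$\exp\{CAm^2/(n^2h^{4\beta+d})\}\le e^{C/A}\to1.$$
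The density therefore tends to one in $L^2$, which proves (i).

*Proof of statement (ii).* We use the densities $f_\theta$ of Section A.4, with $\theta$ uniform on $\{-1,1\}^D$. Choose $h$ so that $A=\varepsilon\sqrt m$ tends to infinity slowly enough for
$$A^2nh^{2\beta+d/2}/m\to0,\qquad A^2\sqrt D/m\to0,\qquad A^2\le\sqrt D. \tag{A.7}$$
This is possible by a diagonal argument. Indeed, for $A$ of constant order we have $h\asymp m^{-1/(2s)}$, and (A.7) then follows from $m/m_n^*\to\infty$ and $s>d/4$. Note that (A.7) implies $\sigma\to0$.

Let $m'=\lfloor m/2\rfloor$ and $\lambda=m'/\sqrt D\to\infty$. For a sample $x$, consider the pairs of indices $i\le m'<i'\le2m'$. Let $S_1$ be the number of pairs for which $x^i$ and $x^{i'}$ lie in the same cell. Let $S_2$ be the sum over all pairs of $\sum_j\psi_j(x^i)\psi_j(x^{i'})$.

Suppose that the sample is i.i.d. from some law $P$, with cell probabilities $p_j$ and $\mu_j=\int\psi_j\,dP$. Then $y_1=\mathrm ES_1=m'^2\sum_jp_j^2$ and $y_2=\mathrm ES_2=m'^2\|\mu\|_2^2$. The variance formula for two-sample U-statistics, with $\max_jp_j\le(\sum_jp_j^2)^{1/2}$, gives
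$$\mathrm{Var}\,S_r\le y_1+2\sqrt{y_1}\,y_r,\qquad r=1,2.$$
Also, $\langle\theta,a\rangle$ has mean $m\langle\theta,\mu\rangle$ and variance at most $m$.

Under $f_\theta$ we have $y_1\le\lambda^2$, $y_2\le m'^2\varepsilon^2/D\le\lambda$, and $\langle\theta,\mu\rangle=2c_2\varepsilon$ for a constant $c_2>0$. By Chebyshev's inequality, the event
$$E_\theta=\{S_1\le2\lambda^2,\ \ S_2\le A\lambda,\ \ \langle\theta,a\rangle\ge c_2m\varepsilon\}$$
has probability tending to one under $f_\theta^{\otimes m}$, uniformly in $\theta$.

The same inequality shows that $P^{\otimes m}(E_\theta)\to0$ uniformly over the laws $P$ of each of the following three kinds:

- those with $y_1>4\lambda^2$;
- those with $y_1\le4\lambda^2$ and $y_2>2A\lambda$;
- those with $\langle\theta,\mu\rangle<c_2\varepsilon/2$.

Every other $P$ satisfies $\langle\theta,\mu\rangle/\|\mu\|_2\ge c\sqrt A\,D^{1/4}$.

Now take $P=\widehat P$ and $u=\mu/\|\mu\|_2$, with $u=0$ if $\mu=0$. Lemma A.5, with $k=D$ and $\phi(t)=|t|$, and (A.7) give
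$$\mathrm E|\langle\theta,u\rangle|\le1+C\varepsilon h^\beta(\sqrt n+\sqrt D)=o(D^{1/4}).$$
By Markov's inequality, $\widehat P$ is of one of the three kinds with probability tending to one. Averaged over $\theta$, the bootstrap sample therefore belongs to $E_\theta$ with probability tending to zero. This proves (ii). □
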